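# Noisy-OR mechanisms guarantee faithfulness in causal discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery assumes that the data are faithful to the causal graph, and its finite-sample guarantees assume a margin of faithfulness. The first assumption is usually justified only for generic parameters, and the second is known to be restrictive. We prove both for noisy-OR networks. Every leaky noisy-OR network is faithful, on every directed acyclic graph and for all parameters in $(0,1)$. Moreover, each short d-connection produces a dependence whose size is bounded below independently of the number $n$ of variables. We use these results to recover the Markov equivalence class of any noisy-OR network of in-degree at most $\Delta$ with parameters in $[\delta,1-\delta]$. The algorithm needs $O(\log n)$ observational samples and $O(n^5\log n)$ time, with constants depending only on $\Delta$ and $\delta$. It requires no causal ordering, interventions, genericity, or bound on out-degrees.

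## 1 Introduction

Can two diseases be linked, yet look unrelated once a patient's symptoms are known? Can a system in which every cause promotes its effects hide one of its own edges? Such cancellations may seem implausible, but they can occur. Observing a common effect creates a negative dependence between its causes, and this can exactly offset a positive one.

Causal discovery excludes cancellations by assuming *faithfulness* (Spirtes et al., 2000). The usual justification is that unfaithful parameters have measure zero (Meek, 1995). This says nothing about a particular network, and it does not give uniform guarantees from finite samples (Robins et al., 2003). Such guarantees are obtained by assuming *strong faithfulness*, a lower bound on the dependences (Kalisch and Bühlmann, 2007). In Gaussian models, that assumption fails on a large part of the parameter space (Uhler et al., 2013).

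For undirected graphs, natural models avoid these difficulties. Ferromagnetic Ising models are always faithful (Fallat et al., 2017). Bounded-degree Ising models can be learned from $O(\log n)$ samples, in polynomial time with an exponent independent of the degree (Bresler, 2015). This work asks whether a standard family of causal mechanisms has the same properties on arbitrary directed acyclic graphs.

We show that the noisy-OR has them. This mechanism is a standard model of independent causes (Pearl, 1988). It underlies diagnostic networks (Shwe et al., 1991) and the independent cascade model (Kempe et al., 2003).

**Contributions:**

- We prove that every leaky noisy-OR network is faithful. For each d-connection, we give a value of the conditioning variables that reveals the dependence, and we determine its sign (Section 4).
- We prove an explicit strong faithfulness bound that does not depend on the number of variables (Section 5).
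- We give an algorithm that learns the equivalence class from logarithmically many samples, in polynomial time with an exponent independent of the in-degree (Section 6).

## 2 Problem formulation

**Noisy-OR networks.** Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ vertices, and let $\mathrm{pa}(v)$ be the set of parents of $v$.

**Definition 1 (Noisy-OR network).** A noisy-OR network on $G$ is a Bayesian network $X\in\{0,1\}^V$ with
$$P(X_v=0\mid X_{\mathrm{pa}(v)}=x)=(1-\lambda_v)\prod_{u\in \mathrm{pa}(v)}(1-p_{uv})^{x_u},$$
where all *leaks* $\lambda_v$ and *strengths* $p_{uv}$ lie in $(0,1)$.

Equivalently, toss independent coins $\xi_v\sim\mathrm{Bern}(\lambda_v)$ and $\xi_{uv}\sim\mathrm{Bern}(p_{uv})$, and set
$$X_v=\xi_v\vee\bigvee_{u\in\mathrm{pa}(v)}\xi_{uv}X_u .$$
The *coins at $v$* are its leak coin $\xi_v$ and the coins of its incoming edges. An edge is *open* if its coin succeeds.

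For $\Delta\ge1$ and $0<\delta\le 1/2$, let $\mathcal N(\Delta,\delta)$ be the class of noisy-OR networks with in-degree at most $\Delta$ and all parameters in $[\delta,1-\delta]$. Every noisy-OR network belongs to such a class. Throughout,
$$\rho:=\delta^{\Delta+1}\le 1/4 .$$
At each vertex, all coins fail together with probability at least $\rho$.

**Faithfulness.** In any Bayesian network, d-separation implies conditional independence. The network is *faithful* if the converse holds. It suffices to check this for distinct vertices $a,b$ and sets $C\subseteq V\setminus\{a,b\}$. We measure dependence by
$$J(x):=P(X_C=x)^2\,\mathrm{Cov}(X_a,X_b\mid X_C=x),\qquad \Gamma(a,b\mid C):=\max_{x\in\{0,1\}^C}|J(x)| .$$
The number $J(x)$ is the determinant of the $2\times2$ table $P(X_a=i,X_b=j,X_C=x)$. Thus $\Gamma(a,b\mid C)=0$ exactly when $X_a$ and $X_b$ are independent given $X_C$.

**Causal discovery.** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Our task is to recover the *essential graph*, which represents the equivalence class of $G$. We are given $\Delta$, $\delta$, and $m$ independent samples of $X$.

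## 3 Related work

**Generic faithfulness.** Faithfulness holds for almost all parameters in Gaussian and discrete networks (Spirtes et al., 2000; Meek, 1995). Boeken et al. (2024) prove typicality in nonparametric classes, and in regular exponential families that contain a faithful member. These results allow exceptional parameters, and a submodel can consist entirely of exceptions. For example, some Gaussian networks with tied parameters are never faithful (Boege et al., 2024). Our theorem has no exceptional set.

**Faithfulness for all parameters.** Results of this kind are known for binary and Gaussian trees (Becker et al., 2000) and for totally positive undirected models (Fallat et al., 2017). Noisy-OR networks with v-structures belong to neither class, because of explaining away (Wellman and Henrion, 1993).

**Learning noisy-OR networks.** Hyttinen et al. (2011) identify noisy-OR models with confounding from experiments. Like us, they condition on zeros. Netrapalli and Sanghavi (2012) learn cascade graphs from infection times, and Amin et al. (2014) from seed sets and final states. Kearns and Mansour (1998), Jernite et al. (2013), and Arora et al. (2017) study two-layer networks with a hidden layer. We observe only the final states, and the DAG has arbitrary depth. To our knowledge, neither faithfulness for all parameters nor a guarantee like Theorem 9 was known in this setting.

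**Efficient structure learning.** Searching all conditioning sets takes $n^{\Theta(\Delta)}$ time. For general binary networks, an exponent independent of $\Delta$ would give the same speedup for learning sparse parities with noise, which is believed to be impossible (see Klivans and Meka, 2017). Assumptions such as non-Gaussian linearity (Shimizu et al., 2006) or equal variances (Peters and Bühlmann, 2014) bypass faithfulness, but concern continuous variables. Our algorithm removes vertices one at a time, as do Mokhtarian et al. (2021). Unlike their method, it does not start from the Markov blankets, which can be arbitrarily large here.

## 4 Faithfulness of noisy-OR networks

### 4.1 Positive effects are not enough

Consider the DAG with edges $a\to b$, $a\to c$, and $b\to c$. In the linear Gaussian model with unit coefficients and unit noise variances, the $(a,b)$ entry of the precision matrix is $-1+1=0$. Hence $X_a$ and $X_b$ are independent given $X_c$.

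The same can happen with binary variables. If $X_c$ has log-odds $X_a+X_b$, then conditioning on either value of $X_c$ multiplies the odds ratio of $(X_a,X_b)$ by $(1+e)^2/(2+2e^2)<1$. A positive logistic weight on $a\to b$ can cancel this factor. Our proof must therefore use more than monotonicity.

### 4.2 Certificates of d-connection

Fix $a,b,C$ and write $S=C\cup\{a,b\}$. Let $G_C$ be $G$ with all edges leaving $C$ deleted. The next definition is a local form of the pruning test for d-separation (Darwiche, 2009). Paths may ignore edge directions unless they are called directed.

**Definition 2 (Certificate).** A set $U\supseteq S$ is *rooted* if each of its vertices has a directed path to $S$, possibly of length zero, in the induced subgraph $G_C[U]$. A rooted set is a *certificate* if $G_C[U]$ contains a path between $a$ and $b$. Its *order* is the least number of vertices of $C$ on such a path.

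**Proposition 3.** If $a$ and $b$ are d-connected given $C$, then a certificate exists.

To see this, take $S$, an active path, and a shortest directed path to $C$ from each of its colliders. None of these paths uses an edge leaving $C$. Every vertex of the active path has a directed subpath to a collider or an endpoint, so the resulting set is rooted.

### 4.3 Every d-connection produces a dependence

For $K\subseteq C$, let $1_K\in\{0,1\}^C$ be its indicator vector.

**Theorem 4 (Faithfulness).** Every noisy-OR network is faithful to its DAG. More precisely, suppose that $a$ and $b$ are d-connected given $C$, and let $k$ be the least order of a certificate. Then there is a set $K\subseteq C$ of size $k$ such that
$$(-1)^k\,\mathrm{Cov}(X_a,X_b\mid X_C=1_K)>0 .$$

The proof is in Appendix A. Conditioning on zeros creates only nonnegative correlations, by a percolation inequality of van den Berg et al. (2006). We give a graphical condition under which they are strictly positive. Conditioning on ones can create negative correlations, so we set as few variables to one as possible. Minimality forces these variables to interact along a chain. The covariance then factors into $2\times2$ determinants, none of which vanishes.

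The theorem applies when parameters are tied, for instance when all edges have the same strength. It also allows hidden variables, since $a$, $b$, and $C$ can be taken in any observed subset.

**Corollary 5.** For every $O\subseteq V$, the conditional independences of $X_O$ are exactly the d-separations of $G$ among subsets of $O$.

## 5 Strong faithfulness for large graphs

Finite samples require a lower bound on $\Gamma$. The bound must depend on the size of a certificate, because correlations decay along a directed path. We show that it need not depend on the rest of the graph.

**Theorem 6 (Strong faithfulness).** In a network of $\mathcal N(\Delta,\delta)$, suppose that $(a,b,C)$ has a certificate with at most $\ell$ vertices and order at most $k$. Then
$$\Gamma(a,b\mid C)\ \ge\ \exp\!\Big(-(6\Delta\ell/\delta)^{4^{k+1}}\Big).$$

We defer the proof to Appendix B. The difficulty is that a small certificate can coexist with a very large one of lower order. Theorem 4 then selects the large one, whose dependence may be tiny. We show that sufficiently large certificates barely disturb the product formula for the small one.

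For learning, we need three special cases. Set
$$\gamma:=\exp\big(-(6\Delta(\Delta+3)/\delta)^{16}\big).$$

**Corollary 7.** In a network of $\mathcal N(\Delta,\delta)$, if $|C|\le\Delta$ and $\Gamma(a,b\mid C)<\gamma$, then:

1. $a$ and $b$ are not adjacent;
2. $C$ contains no common child of $a$ and $b$;
3. $C$ contains every other common neighbor of $a$ and $b$.

Indeed, if one of these statements fails, then $S$ together with at most one more vertex is a certificate of order at most one.

## 6 Causal discovery algorithms for noisy-OR networks

Let $\hat\Gamma$ be $\Gamma$ computed from the empirical tables. We say that $C$ *passes* for $(a,b)$ if $a,b\notin C$ and $\hat\Gamma(a,b\mid C)<\gamma/2$. By Corollary 7, testing all sets of size at most $\Delta$ recovers the essential graph from $O(\log n)$ samples. To avoid the $n^{\Theta(\Delta)}$ cost, we build a list of $O(n^2)$ sets that includes every parent set.

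### 6.1 Screening for parents

Set
$$W=\log(1/\rho),\qquad \varepsilon=(\rho\delta)^3/96,\qquad B=2W/(\rho\delta^2).$$
For a vertex $v$, let $\eta_\theta=\theta_0+\sum_{u\ne v}\theta_uX_u$. We use the convex matching loss (Auer et al., 1995) of the noisy-OR link:
$$\mathcal R_v(\theta)=\mathbb E\big[e^{-\eta_\theta}+(1-X_v)\eta_\theta\big].$$
Its empirical version is $\hat{\mathcal R}_v$. For $R\subseteq V$, let $\Theta_R$ consist of all $\theta\ge0$ with $\|\theta\|_1\le W$ and $\theta_u=0$ for vertices $u\notin R$.

An approximate minimizer may miss a parent, because the average of that parent's other children can imitate it. We therefore ask which variables can receive a large weight in some good fit.

> **Screen$(v,R)$**
>
> 1. Minimize $\hat{\mathcal R}_v$ over $\Theta_R$ to accuracy $\varepsilon$, obtaining $\hat\theta$.
> 2. For each $u\in R\setminus\{v\}$, do the same under the extra constraint $\theta_u\ge\delta$, obtaining $\theta^u$.
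> 3. Return $\Lambda=\{u:\hat{\mathcal R}_v(\theta^u)\le\hat{\mathcal R}_v(\hat\theta)+3\varepsilon\}$.

Call the sample *accurate* if $|\hat\Gamma-\Gamma|<\gamma/2$ whenever $|C|\le\Delta$, and $|\hat{\mathcal R}_v-\mathcal R_v|\le\varepsilon$ on $\Theta_V$ for every $v$.

**Proposition 8.** Suppose that the sample is accurate, and that $R$ contains $v$ and its parents but no proper descendant of $v$. Then Screen$(v,R)$ returns a set $\Lambda\supseteq\mathrm{pa}(v)$ with $|\Lambda|\le B$.

The reason is that every returned vertex must substantially influence the parents of $v$, and the total influence on any vertex is at most $1/\delta$.

### 6.2 From screening to the essential graph

Proposition 8 requires descendants to be absent, but the causal ordering is unknown. The following algorithm may remove vertices in the wrong order. When it does, it records the parent sets that the removal would otherwise lose.

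> **Algorithm 1.** Start with $R=V$ and an empty list $\mathcal L$.
>
> 1. For each $v\in R$, compute $\Lambda=\mathrm{Screen}(v,R)$. If $|\Lambda|\le B$, add all its subsets of size at most $\Delta$ to $\mathcal L$.
> 2. Find $v\in R$ and $C\in\mathcal L$ with $v\notin C$ such that $C$ passes for $(v,u)$ for all $u\in R\setminus(C\cup\{v\})$. The set $C$ may contain removed vertices. If there is no such pair, report failure.
> 3. Remove $v$ from $R$, and add all subsets of $C\cup\{v\}$ of size at most $\Delta$ to $\mathcal L$. If $R\neq\emptyset$, return to Step 1.
> 4. Declare $a,b$ nonadjacent if some $C_{ab}\in\mathcal L$ passes for $(a,b)$, and adjacent otherwise.
> 5. For nonadjacent $a,b$ with a common neighbor $z\notin C_{ab}$, declare the v-structure $a\to z\leftarrow b$. Return the essential graph with this skeleton and these v-structures.

**Theorem 9 (Learning).** There is a constant $A=\exp(\mathrm{poly}(\Delta/\delta))$ with the following property. For every network in $\mathcal N(\Delta,\delta)$ and every $\alpha\in(0,1/2)$, Algorithm 1 returns the essential graph with probability at least $1-\alpha$, using at most $A\log(n/\alpha)$ samples and $An^5\log(n/\alpha)$ arithmetic operations.

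The logarithmic dependence on $n$ is optimal, and some exponential dependence on $\Delta$ is unavoidable.

**Proposition 10.** For $n>\Delta$, any method that recovers the essential graph of every $n$-vertex network in $\mathcal N(\Delta,\delta)$ with probability at least $3/4$ needs $\Omega(\log n+(4/3)^\Delta)$ samples.

The proofs for this section are in Appendix C.

## 7 Discussion

For noisy-OR networks, faithfulness follows from the form of the mechanism. Bounds on the in-degree and on individual parameters then give the margin needed for high-dimensional learning, and lead to an efficient algorithm.

Our results are theoretical, and the constant $A$ is far too large to guide practice. We do not know whether it can be reduced to $\delta^{-O(\Delta)}$. Theorems 4 and 6 allow hidden variables, whereas Theorem 9 requires all variables to be observed. Efficient learning with hidden variables remains open, as do extensions to inhibitory edges and multi-valued mechanisms.

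## Appendix A. Proof of faithfulness

### A.1 Conditioning on zeros

We use Theorem 3.2 of van den Berg et al. (2006). Consider independent bond percolation on a directed graph, and let the *cluster* of a vertex $o$ be the set of edges on open directed paths starting at $o$. Their theorem states that, conditionally on there being no open directed path from $o$ to a given set, any two increasing functions of the cluster have nonnegative covariance.

Given a noisy-OR network $Y$, add a vertex $o$ and an edge $o\to v$ with coin $\xi_v$ for every $v$. Then each $Y_v$ and each $\xi_v$ is an increasing function of the cluster of $o$. This gives the following statement, where parameters equal to $0$ or $1$ are covered by continuity.

**Lemma 11.** Let $Y$ be a noisy-OR network with parameters in $[0,1]$, and suppose that $P(Y_T=0)>0$. Given $Y_T=0$, any two variables among the $Y_v$ and the leak coins $\xi_v$ have nonnegative covariance.

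Write
$$F(T)=P(Y_T=0),\qquad D(u,w\mid T)=F(T\cup\{u,w\})F(T)-F(T\cup\{u\})F(T\cup\{w\}).$$
The number $D(u,w\mid T)$ is the determinant of the table $P(Y_u=i,Y_w=j,Y_T=0)$. It is nonnegative by Lemma 11.

Call a network *regular* if every coin succeeds with probability at least $\delta$ and, at every vertex, all coins fail together with probability at least $\rho$. In a regular network, $F(T)\ge\rho^{|T|}$.

**Lemma 12 (Strict positivity).** Let $Y$ be regular, let $Z\subseteq V$, and let $u,w\notin Z$ be distinct. Let $U\supseteq Z\cup\{u,w\}$ have $N$ vertices. Suppose that every vertex of $U$ has a directed path within $U$ to $Z\cup\{u,w\}$, and that a path in $U\setminus Z$ joins $u$ and $w$. Then
$$D(u,w\mid Z)\ge\rho^{8N^2}.$$

*Proof.* Add a vertex $z^*$ with no leak and with parents $u$ and $w$, both of strength $1/2$. Let $Z^*=Z\cup\{z^*\}$ and $\Omega=\{Y_{Z^*}=0\}$. Write $\mu=P(\cdot\mid\Omega)$, and let $\kappa$ denote covariance under $\mu$. Requiring $Y_{z^*}=0$ multiplies entry $(i,j)$ of the table by $2^{-i-j}$. Also, $P(\Omega)\ge\rho^{|Z|}/4\ge\rho^N$. Hence
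$$D(u,w\mid Z)=4P(\Omega)^2\kappa(Y_u,Y_w)\ge\rho^{2N}\kappa(Y_u,Y_w).\tag{1}$$
Every vertex of $U$ now has a directed path to $Z^*$ within $U\cup\{z^*\}$.

**Passing through a leak coin.** Let $f,g$ be variables covered by Lemma 11, and let $v\notin Z^*$. Both values of $\xi_v$ have positive probability under $\mu$. Fixing $\xi_v$ amounts to setting $\lambda_v$ to $0$ or $1$, so both conditional covariances of $f$ and $g$ are nonnegative. The law of total covariance gives
$$\kappa(f,g)\ge\frac{\kappa(f,\xi_v)\,\kappa(\xi_v,g)}{\mathrm{Var}_\mu(\xi_v)}\ge\kappa(f,\xi_v)\,\kappa(\xi_v,g).\tag{2}$$

**Crossing an edge.** Let $e=(v,v')$ be an edge inside $U\setminus Z$. Put $H_{ij}=P(\Omega\mid\xi_v=i,\xi_{v'}=j)$, and let $H^h_{ij}$ be the same probability given also $\xi_e=h$.

The edge $e$ is irrelevant when $\xi_{v'}=1$, so $H^0_{i1}=H^1_{i1}=H_{i1}$. Moreover, $H^1_{10}=H_{11}$, since $Y_v=Y_{v'}=1$ in both cases. Therefore
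$$H_{11}H_{00}-H_{10}H_{01}=(1-p_e)\big(H^0_{11}H^0_{00}-H^0_{10}H^0_{01}\big)+p_eH_{11}\big(H^1_{00}-H^1_{01}\big).$$
The first term is nonnegative, by Lemma 11 applied with $e$ deleted. Letting all coins at $Z^*$ fail shows that $H_{11}\ge\rho^N/4$.

By monotonicity, $H^1_{00}-H^1_{01}$ is the probability, given $\xi_v=0$ and $\xi_e=1$, that changing $\xi_{v'}$ from $0$ to $1$ destroys $\Omega$. Fix a directed path from $v'$ to $Z^*$ within $U\cup\{z^*\}$. This event occurs if that path is open and all the other unfixed coins at $U\cup\{z^*\}$ fail. At each vertex of $U$, at most one coin is required to succeed, so the probability is at least $\rho^{2N}/4$. It follows that
$$\kappa(\xi_v,\xi_{v'})\ge\lambda_v(1-\lambda_v)\lambda_{v'}(1-\lambda_{v'})\,(H_{11}H_{00}-H_{10}H_{01})\ge\frac{\rho^{3N+5}}{16}\ge\rho^{3N+7}.\tag{3}$$

**The endpoints.** Since $\xi_u=1$ forces $Y_u=1$,
$$\kappa(Y_u,\xi_u)=\mu(\xi_u=1)\,\mu(Y_u=0)\ge(\rho^{|Z|+1}/4)^2\ge\rho^{2N}.$$
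The same bound holds for $w$.

Apply (2) at each vertex of the path from $u$ to $w$, and (3) to each of its at most $N-1$ edges. Together with (1), this gives $D(u,w\mid Z)\ge\rho^{6N+(N-1)(3N+7)}$. The exponent is at most $8N^2$ because $N\ge2$. ∎

### A.2 The chain of a certificate

A *block* of a rooted set $U$ is a connected component of $G[U\setminus C]$. For $s\in S$, define
$$Q_s=\{s\}\ \text{ if } s\in\{a,b\},\qquad Q_s=\mathrm{pa}(s)\setminus C\ \text{ if } s\in C .$$
A block *touches* $s$ if it meets $Q_s$.

Let $U$ be a certificate of order $k$, and fix a path attaining this order. Let $c_1,\dots,c_k$ be the vertices of $C$ along the path. Put
$$c_0=a,\qquad c_{k+1}=b,\qquad K=\{c_1,\dots,c_k\},\qquad Z=C\setminus K .$$

Define a network $Y$ on $G_C$ by substituting the values $1_K$ for all parents in $C$. Thus the leak of $v$ becomes
$$1-(1-\lambda_v)\prod_{u\in\mathrm{pa}(v)\cap K}(1-p_{uv}).$$
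This network is regular. Comparing factorizations shows that $P(X=x)=P(Y=x)$ whenever $x_C=1_K$. From now on, $F$ and $D$ refer to $Y$.

For $t=(t_0,\dots,t_{k+1})\in\{0,1\}^{k+2}$, let
$$f(t)=F(Z\cup\{c_i:t_i=1\}).$$
For any function $\phi$ on this cube, define the $2\times2$ matrix
$$M[\phi](t_0,t_{k+1})=\sum_{t_1,\dots,t_k}(-1)^{t_1+\dots+t_k}\phi(t).$$
Inclusion–exclusion, as in Heckerman (1989), shows that $M[f](t_0,t_{k+1})$ is the probability that $X_C=1_K$, that $X_a=0$ if $t_0=1$, and that $X_b=0$ if $t_{k+1}=1$. Consequently,
$$\det M[f]=J(1_K).\tag{4}$$

With $e_i$ denoting the unit vectors, define
$$q_i=\frac{f(e_i)}{f(0)},\qquad r_i=\frac{f(e_i+e_{i+1})f(0)}{f(e_i)f(e_{i+1})},\qquad g(t)=f(0)\prod_{i=0}^{k+1}q_i^{t_i}\prod_{i=0}^k r_i^{t_it_{i+1}} .$$

**Lemma 13 (Product formula).** No block of $U$ touches both $c_i$ and $c_j$ with $|i-j|\ge2$. Moreover,
$$(-1)^k\det M[g]=f(0)^2\prod_{i=0}^{k+1}q_i\prod_{i=0}^k(r_i-1)\ \ge\ \rho^{8|U|^3}.$$

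*Proof.* A block touching $c_i$ and $c_j$ with $j\ge i+2$ would let us bypass $c_{i+1}$. This would contradict the definition of the order.

For the equality, write
$$M[g]=f(0)\,\mathrm{diag}(1,q_0)\,R_0\,\mathrm{diag}(1,-q_1)\,R_1\cdots\mathrm{diag}(1,-q_k)\,R_k\,\mathrm{diag}(1,q_{k+1}),\qquad R_i=\begin{pmatrix}1&1\\1&r_i\end{pmatrix},$$
and take determinants.

No two vertices of $C$ are adjacent in $G_C$. Hence the part of the path between $c_i$ and $c_{i+1}$ determines a block $U_i$ that touches both. By the first claim, $U_i$ touches no other $c_j$.

Every vertex of $U_i$ has a directed path to $S$ in $G_C[U]$. This path stays in $U_i$ before its first vertex in $S$, and $U_i$ touches that vertex. The vertex therefore lies in $Z\cup\{c_i,c_{i+1}\}$. Applying Lemma 12 to $U_i\cup Z\cup\{c_i,c_{i+1}\}$ gives
$$f(0)^2q_iq_{i+1}(r_i-1)=D(c_i,c_{i+1}\mid Z)\ge\rho^{8|U|^2}.$$
Multiply these $k+1\le|U|$ inequalities, and use $f(0)\le1$ and $q_i\le1$ to discard the repeated factors. ∎

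### A.3 Proof of Theorem 4

For $s\in S$, let $h_s=P(Y_s=0\mid Y_{V\setminus C})$. Explicitly, $h_s=1-Y_s$ for $s\in\{a,b\}$. For $s\in C$, it is a constant times $\prod_{x\in Q_s}(1-p_{xs})^{Y_x}$. The vertices of $C$ have no children in $G_C$, so
$$F(T)=\mathbb E[h_T],\qquad h_T:=\prod_{s\in T}h_s,\qquad T\subseteq S.\tag{5}$$

Let $U$ consist of $S$ and all its ancestors in $G_C$. This rooted set contains every certificate. By Proposition 3, it is therefore a certificate of least order. Apply the construction of Section A.2 to it.

Each block of $U$ contains all $G_C$-parents of its vertices, so different blocks are independent under $Y$. The expectation in (5) thus splits into one constant for each $s\in T$ and one factor for each block. The factor of a block depends only on the members of $T$ that it touches.

By Lemma 13, $f$ is then a product of positive functions, each depending on at most two consecutive coordinates. Such a function equals $g$. Equation (4) and Lemma 13 now give $(-1)^kJ(1_K)>0$. ∎

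## Appendix B. Proof of strong faithfulness

The factorization above used all ancestors of $S$. We replace it with an approximate local version. The proof exchanges coins between two copies, in the manner of disagreement percolation (van den Berg, 1993). Below, $Y$ is the network on $G_C$ associated with any $K\subseteq C$.

**Lemma 14 (Decay).** Let $s,s'\in S$ be distinct, let $T\subseteq S\setminus\{s,s'\}$, and let $L\ge1$ be an integer. Suppose that no rooted set of size at most $3|S|\Delta L$ has a block touching both $s$ and $s'$. Then
$$D(s,s'\mid T)\le|S|\Delta(1-\delta)^L .$$

*Proof.* Take two independent copies of the coins of $Y$, and mark the second with a tilde. By (5),
$$2D(s,s'\mid T)=\mathbb E\big[h_T\tilde h_T(h_s-\tilde h_s)(h_{s'}-\tilde h_{s'})\big].\tag{6}$$
The integrand has absolute value at most one.

Let $Q=\bigcup_{z\in S}Q_z$, so that $|Q|\le|S|\Delta$. From each $x\in Q$, in each copy, run a breadth-first search backwards along open edges, with fixed tie-breaking. Visiting a vertex reveals its coins. The search stops at the first successful leak coin, or when no vertices remain. It determines $Y_x$ in that copy.

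Each newly visited vertex has a successful leak coin with probability at least $\delta$. A given search therefore visits more than $L$ vertices with probability at most $(1-\delta)^L$.

Let $V_x\subseteq V\setminus C$ be the union of the sets visited from $x$ in the two copies. Join $x,x'\in Q$ when $V_x\cap V_{x'}\ne\emptyset$, and let $Q^*$ be the union of the resulting components that meet $Q_s$.

Now exchange, between the copies, all coins at $\bigcup_{x\in Q^*}V_x$. For $x\in Q^*$, the two searches from $x$ are exchanged. All other searches read no exchanged coin and are unchanged. Every $V_x$ is thus preserved, so this operation is an involution. It also preserves the probability of each pair of coin configurations.

The operation swaps $Y_x$ and $\tilde Y_x$ for $x\in Q^*$ and fixes them for the other $x\in Q$. It therefore preserves $h_T\tilde h_T$ and changes the sign of $h_s-\tilde h_s$. On the invariant event $Q^*\cap Q_{s'}=\emptyset$, it also preserves $h_{s'}-\tilde h_{s'}$. That event contributes zero to (6).

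On the complementary event, the rooted set $C\cup\bigcup_{x\in Q}V_x$ has a block touching $s$ and $s'$. If all searches visited at most $L$ vertices, its size would be at most $|S|+2|Q|L\le3|S|\Delta L$, contrary to the hypothesis. So one of the $2|Q|$ searches visits more than $L$ vertices. A union bound in (6) concludes the proof. ∎

**Proof of Theorem 6.**

**Choosing a scale.** Put $\beta=6\Delta/\delta$, $\ell_0=\ell$, and $\ell_{j+1}=\beta^2\ell_j^4$. Let $k_j$ be the least order of a certificate of size at most $\ell_j$. These nonnegative integers are nonincreasing and $k_0\le k$. Hence $k_j=k_{j+1}$ for some $j\le k$.

Write $N=\ell_j\geq 2$. Apply Section A.2 to a certificate $U$ of size at most $N$ and order $k_j$. Let $L=\lceil10\Delta N^3/\delta^2\rceil$. Since $\log(1/\rho)\le\Delta/\delta$,
$$N+3N\Delta L\le\ell_{j+1},\qquad(1-\delta)^L\le\rho^{10N^3}.$$

Suppose that a rooted set $U'$ of size at most $3|S|\Delta L$ had a block touching two nonconsecutive vertices among $c_0,\dots,c_{k_j+1}$. Then $U\cup U'$ would be a certificate of size at most $\ell_{j+1}$ and order less than $k_j$, which is impossible. So Lemma 14 applies to every nonconsecutive pair.

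**Comparing $f$ and $g$.** A mixed second difference of $\log f$ has the form
$$\log\Big(1+\frac{D(s,s'\mid T)}{F(T\cup\{s\})F(T\cup\{s'\})}\Big).$$
For nonconsecutive coordinates, Lemmas 11 and 14 place it in $[0,\tau]$, where $\tau=N\Delta\rho^{10N^3-2N}$.

Compute $\log f(t)-\log f(0)$ by switching on the coordinates of $t$ from left to right. If $t_0,\dots,t_{i-2}$ were zero, the increment at coordinate $i$ would be $\log q_i+t_{i-1}\log r_{i-1}$, with the second term absent for $i=0$. This is exactly the increment of $\log g$. Restoring each of those earlier coordinates increases the increment by an amount in $[0,\tau]$. Therefore $0\le\log f-\log g\le N^2\tau$. Since $f\le1$, it follows that $0\le f-g\le N^2\tau$.

The entries of $M[f]$ lie in $[0,1]$ and differ from those of $M[g]$ by at most $\tau'=2^NN^2\tau$. Using $12\Delta\le\rho^{-3}$ and $2^NN^3\le\rho^{-2N}$, we get
$$6\tau'\le\tfrac12\rho^{10N^3-4N-3}\le\tfrac12\rho^{8N^3}.$$
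In particular, $\tau'\le1$, so the two determinants differ by at most $4\tau'+2\tau'^2\le6\tau'$.

**Conclusion.** By (4) and Lemma 13,
$$\Gamma(a,b\mid C)\ge\tfrac12\rho^{8N^3}\ge\exp(-9\Delta N^3/\delta)\ge\exp\big(-(\beta N)^3\big).$$
Finally, $\beta\ell_{i+1}\le(\beta\ell_i)^4$ for all $i$, so $\beta N\le(\beta\ell)^{4^k}$. ∎

## Appendix C. Causal discovery algorithms

### C.1 Proof of Proposition 8

Define $\theta^*_0=-\log(1-\lambda_v)$, $\theta^*_u=-\log(1-p_{uv})\ge\delta$ for parents $u$, and $\theta^*_u=0$ otherwise. Then $\theta^*\in\Theta_R$.

By the local Markov property, $P(X_v=0\mid X_{R\setminus\{v\}})=e^{-\eta_{\theta^*}}$. The function $e^{-\eta}$ has second derivative at least $\rho$ on $[0,W]$. Writing $\mathcal R^*=\mathcal R_v(\theta^*)$, we obtain
$$\mathcal R_v(\theta)-\mathcal R^*\ge\frac\rho2\,\mathbb E\big[(\eta_\theta-\eta_{\theta^*})^2\big]\qquad\text{for all }\theta\in\Theta_R.\tag{7}$$

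**Every parent is returned.** Accuracy and (7) give
$$\mathcal R^*-\varepsilon\le\hat{\mathcal R}_v(\hat\theta)\le\mathcal R^*+2\varepsilon .$$
If $u$ is a parent, then $\theta^*$ satisfies the extra constraint. Hence $\hat{\mathcal R}_v(\theta^u)\le\mathcal R^*+2\varepsilon$, and $u\in\Lambda$.

**Few vertices are returned.** Define the influence
$$I_{uy}=\mathbb E[X_y\mid\xi_u=1]-\mathbb E[X_y\mid\xi_u=0]\ge0 .$$
We have $I_{uu}\ge\rho$, since $X_u=\xi_u$ when all edges into $u$ are closed. Furthermore, $\lambda_uI_{uy}$ is the probability that $u$ is the only vertex with both a successful leak coin and an open directed path to $y$. These events are disjoint as $u$ varies, so
$$\sum_uI_{uy}\le1/\delta.\tag{8}$$

Let $u\in\Lambda$. Then $\mathcal R_v(\theta^u)\le\mathcal R^*+6\varepsilon$. By (7), the difference $\zeta=\eta_{\theta^u}-\eta_{\theta^*}$ has variance at most $12\varepsilon/\rho$. Since $\mathrm{Var}(\xi_u)\ge\delta/2$, the Cauchy–Schwarz inequality gives
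$$\sum_{y\ne v}(\theta^u_y-\theta^*_y)I_{uy}=\frac{\mathrm{Cov}(\zeta,\xi_u)}{\mathrm{Var}(\xi_u)}\le\sqrt{\frac{24\varepsilon}{\rho\delta}}=\frac{\rho\delta}2 .$$
All weights are nonnegative, so $\sum_{y\neq v}\theta^u_yI_{uy}\ge\theta^u_uI_{uu}\ge\rho\delta$. It follows that $\sum_{y\neq v}\theta^*_yI_{uy}\ge\rho\delta/2$.

Summing over $u\in\Lambda$ and using (8) yields $|\Lambda|\rho\delta/2\le W/\delta$, that is, $|\Lambda|\le B$. ∎

### C.2 Proof of Theorem 9

**Sample size.** The tests use at most $(2n+1)^{\Delta+2}$ table entries. By Hoeffding's inequality, $O(\gamma^{-2}\Delta\log(n/\alpha))$ samples estimate all of them within $\gamma/10$, with probability at least $1-\alpha/2$. Each determinant then has error at most $4\gamma/10<\gamma/2$.

As a function of $\eta\in[0,W]$, the loss is $1$-Lipschitz and bounded by $1+W$. We apply the Rademacher bound for $\ell_1$-bounded linear predictors (Shalev-Shwartz and Ben-David, 2014, Theorem 26.15) to the loss and to its negative. For each $v$, with probability at least $1-\alpha/(2n)$,
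$$\sup_{\Theta_V}|\hat{\mathcal R}_v-\mathcal R_v|\le2W\sqrt{\frac{2\log(2n)}m}+(1+W)\sqrt{\frac{2\log(8n/\alpha)}m}.$$
Thus a sample of size
$$m=O\big((\Delta\gamma^{-2}+W^2\varepsilon^{-2})\log(n/\alpha)\big)$$
is accurate with probability at least $1-\alpha$. Accuracy covers all sets $R$ and $C$ at once, so the algorithm may choose them adaptively.

Assume from now on that the sample is accurate. Every d-separating set of size at most $\Delta$ passes, and every passing set of that size satisfies the conclusions of Corollary 7.

**The invariant.** We show that, between rounds, every vertex $y$ satisfies
$$\mathrm{pa}(y)\in\mathcal L\qquad\text{or}\qquad\{y\}\cup\mathrm{pa}(y)\subseteq R.\tag{9}$$
This holds initially, since $R=V$.

**Step 2 succeeds.** Let $y$ be the last vertex of $R$ in a topological ordering of $G$. If $\mathrm{pa}(y)\notin\mathcal L$, then (9) and Proposition 8 show that Step 1 adds it. The set $\mathrm{pa}(y)$ d-separates $y$ from every vertex of $R\setminus(\mathrm{pa}(y)\cup\{y\})$. Hence $(y,\mathrm{pa}(y))$ is a valid choice.

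**Step 3 preserves the invariant.** Let $(v,C)$ be the pair actually chosen. We only need to consider vertices $y$ with $v\in\{y\}\cup\mathrm{pa}(y)\subseteq R$.

- If $y=v$, every parent of $y$ lies in $R$ and is adjacent to $v$. It therefore belongs to $C$, by Corollary 7(1).
- If $y$ is a child of $v$, then $y\in C$ for the same reason. Any other parent of $y$ lies in $R$ and shares the child $y\in C$ with $v$. It therefore belongs to $C$, by Corollary 7(2).

In both cases, $\mathrm{pa}(y)\subseteq C\cup\{v\}$, so Step 3 adds $\mathrm{pa}(y)$ to $\mathcal L$.

**The output is correct.** When $R$ is empty, (9) shows that $\mathcal L$ contains every parent set. If $a$ and $b$ are nonadjacent, the parent set of the later one passes. If they are adjacent, no set in $\mathcal L$ passes. Step 4 therefore recovers the skeleton. By Corollary 7(2) and (3), Step 5 recovers exactly the v-structures.

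**Running time.** There are at most $n^3$ convex programs, each over a possibly translated simplex of diameter at most $2W$. Gradients have norm at most $\sqrt n$. Projected gradient descent solves each program in $O(nW^2\varepsilon^{-2})$ iterations of cost $O(nm+n\log n)$, counting an exponential as one operation.

The list has at most $n^2(B+1)^\Delta+n2^{\Delta+1}$ sets. Steps 2 and 4 perform $O(n^3|\mathcal L|)$ tests in total, each of cost $O(m\Delta+2^\Delta)$. The essential graph can be computed from the skeleton and v-structures in $O(n^4)$ time (Dor and Tarsi, 1992; Chickering, 1995).

The total is $O(n^5\log(n/\alpha))$, and every factor hidden in this notation is at most $\exp(\mathrm{poly}(\Delta/\delta))$. ∎

### C.3 Proof of Proposition 10

Set all parameters to $1/2$, and fix a vertex $v$.

The $n-1$ networks whose only edge points into $v$ have different skeletons. Each has Kullback–Leibler divergence at most $\log2$ from the uniform distribution. Fano's inequality gives $m=\Omega(\log n)$.

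Next, take a network whose only edges are $\Delta$ edges into $v$, and delete one of them. If the two networks use the same coins, they can differ only when $X_v=0$ in the smaller one. This has probability $\frac12(3/4)^{\Delta-1}$, which therefore bounds their total variation distance. Distinguishing them with probability $3/4$ requires $m=\Omega((4/3)^\Delta)$. ∎
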